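# The Price of Choosing Quantile Levels from the Data in High-Dimensional Networks of Quantile Associations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantile contingency table tests the association of two outcomes after adjusting for covariates. Its power depends on the number $D$ of bins and on their positions, and Xie and Li (2018) left open how to choose these from the data. We determine what the choice costs. Suppose some $D\times D$ table has association $a$, measured by a symmetrized chi-square distance. If the table is known, about $D/a$ observations are needed. If it is unknown, the minimax sample size is about $(D/a)\min(D^{1/2},a^{-1/2})$. For polynomial-time procedures it is about $(D/a)\min(D,a^{-1/2})$, where the lower bound assumes the planted clique conjecture. Hence any dependence that the best table reveals with $N$ observations can be found with about $N^{5/4}$, or in nearly linear time with about $N^{4/3}$, and both exponents are optimal. The upper bounds are attained by rank procedures that control the false discovery rate (FDR) at every sample size, under arbitrary dependence, with categorical covariates. We extend the method to linear quantile regression on continuous covariates, for $D$ up to a power of the sample size.

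## 1. Introduction

Contingency tables built on quantiles are a common way to look for association of unknown form. Let $\boldsymbol Y=(Y_1,\dots,Y_p)'$ be outcomes and $X$ covariates. Xie and Li (2018) cut each outcome into $D$ bins by quantile regression and computed a chi-square statistic (SQUAC) for every pair. They used it to test the hypotheses $\mathrm H_{0,ij}:Y_i\perp\!\!\!\perp Y_j\mid X$ with FDR control. Their quantile levels are fixed in advance, and they closed by asking for a data-driven choice of $D$ and of the levels for each pair.

Searching over tables has a long history. Miller and Siegmund (1982) maximized a chi-square statistic over one cut point. Reshef et al. (2011) and Heller et al. (2016) searched over general grids. Ma and Mao (2019), Zhang (2019) and Kang et al. (2026) gained speed by using dyadic cells. To our knowledge, it has not been determined how much power any search must lose against the best table, or whether a fast search can match an exhaustive one.

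Gene co-expression shows why this matters. Two genes may interact only in narrow ranges of expression, and the ranges differ between pairs. A search for them meets three obstacles. There are about $n^{2D}$ tables to compare. Narrow bins leave cells nearly empty, so chi-square approximations fail. Finally, the search must be repeated for every pair.

We answer both questions. Suppose some table of size $D$ has association $a$, in the sense of (1) below. The sample size needed is as follows.

| Setting | Sample size | Worst case in terms of $N=D/a$ |
|---|---|---|
| Table known | $D/a$ | $N$ |
| Table unknown | $(D/a)\min(D^{1/2},a^{-1/2})$ | $N^{5/4}$ |
| Table unknown, polynomial time | $(D/a)\min(D,a^{-1/2})$ | $N^{4/3}$ |

The first two rows hold up to logarithmic factors, and we find the exact order when $D\le a^{-1+\eta}$ for some $\eta>0$. The lower bound in the third row assumes the planted clique conjecture and holds up to an arbitrarily small power. The upper bounds hold for every copula, and the procedures use neither $D$ nor $a$.

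Section 2 describes the procedures and Section 3 states the bounds. Section 4 treats equally spaced levels, Section 5 treats continuous covariates, and Section 6 lists what remains open. Proofs are in Appendix A and the supplementary materials, which also credit the techniques we borrow.

## 2. Method

We write $y\wedge z=\min(y,z)$, $y\vee z=\max(y,z)$ and $q=p(p-1)/2$, with $p\ge2$. The area of a set $c\subset[0,1]^2$ is $|c|$. The positive constants $c_0$ and $C$ may change from line to line. We write $y\asymp z$ if $c_0z\le y\le Cz$. The FDR level $\alpha\in(0,1/4]$ is fixed.

### *2.1. The Association Carried by a Table*

We observe $n$ independent copies of $(X,\boldsymbol Y)$. Until Section 5, $X$ indicates one of $p_x$ strata, such as cancer stages. Quantile regression on the stratum indicators then restricts nothing, and $p_x=1$ is the case of no covariates.

Let $F_i(\cdot\mid x)$ be the conditional distribution function of $Y_i$, assumed continuous, and put $U_i=F_i(Y_i\mid X)$. The law $P_{ij}$ of $(U_i,U_j)$ is a copula. It is uniform on $[0,1]^2$ under $\mathrm H_{0,ij}$.

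A *grid* $G$ cuts each axis at finitely many quantile levels. Its *size* is the larger of its numbers of rows and columns. With $\psi(y,z)=(y-z)^2/(y+z)$ and $\psi(0,0)=0$, define

$$A_G(P)=\sum_{c\in G}\psi\{P(c),|c|\},\qquad A_D(P)=\sup_{\mathrm{size}(G)\le D}A_G(P),\qquad N(P)=\inf_{D\ge2}\frac{D}{A_D(P)}.\tag{1}$$

The quantity $A_G$ is within a factor two of the squared Hellinger distance between the table and independence. When $P$ has a bounded density, $nA_G$ also has the order of the noncentrality of SQUAC. Pearson's denominator cannot be used in general, because a cell too rare ever to be observed can make Pearson's distance large. By Corollary 1 below, $N(P)$ is the order of the sample size guaranteed for one test on the best table.

### *2.2. Searched Quantile Table Statistics*

Fix a pair $(i,j)$ and a stratum with $n_x$ subjects. Put $m=\lfloor n_x/5\rfloor$, and skip the stratum if $m<100$.

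*Lattice.* Let $M$ be the largest power of two not exceeding $m/(20\log m)$, and put $J=1+\log_2M$. Using the first $m$ subjects, cut each outcome at its order statistics of ranks $\lfloor rm/M\rfloor$, $1\le r<M$. For a rectangle $c$ made of lattice cells, let $\lambda_c$ be the number of those cells divided by $M^2$.

*Signed points.* Form $2m$ pairs from the next $4m$ subjects, and draw a fair sign $\xi_k$ for the $k$th pair. If $\xi_k=1$, let $W_k$ be $(Y_i,Y_j)$ of its first subject. If $\xi_k=-1$, take $Y_i$ from the first subject and $Y_j$ from the second. Under $\mathrm H_{0,ij}$, the point $W_k$ is independent of its sign.

*Statistics.* A *candidate* $\mathcal C$ is a family of disjoint lattice rectangles together with an integer $l\ge0$. For each rectangle $c$, let $\bar\xi_c$ be the average of $\xi_k$ over $k\le m$ with $W_k\in c$. Set $\bar\xi_c=0$ if there is no such $k$. With $0/0=0$, define

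$$\omega_c=2^l\wedge\frac1{1\wedge m\lambda_c},\qquad g=\sum_c\omega_c\bar\xi_cI_c,\qquad T_{\mathcal C}=\frac{\sum_{k>m}\xi_kg(W_k)}{\{\sum_{k>m}g(W_k)^2\}^{1/2}}.\tag{2}$$

The first half of the points learns the pattern of the table, and the second half tests it. The weights restore the influence of nearly empty cells. The cap $2^l$ stops a few such cells from masking the rest.

### *2.3. False Discovery Rate Control Procedure*

A lattice rectangle is *dyadic* if each side arises by repeatedly halving the $M$ bins. We use two lists of candidates.

- The *fast list* contains every single dyadic rectangle. For each of the $J^2$ dyadic shapes, it also contains the grid of all dyadic rectangles of that shape. All have $l=0$ and $\mathrm{pen}(\mathcal C)=\log(10M^2)$.
- The *full list* adds every lattice grid of size $D\in\{2,\dots,M\}$, with every $l<J$. These have $\mathrm{pen}(\mathcal C)=D\log(2M^2)$.

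For either list, let

$$\mathrm{pv}_{ij}=1\wedge\ p_x\min_{x,\,\mathcal C}\exp\{\mathrm{pen}(\mathcal C)-(T_{\mathcal C}\vee0)^2/2\},\tag{3}$$

where $x$ ranges over the strata that were not skipped. The minimizer is the table selected for the pair.

**Algorithm 1:** FDR CONTROL WITH SEARCHED TABLES.

1. Compute (3) for all $i<j$, and order the values as $\mathrm{pv}_{(1)}\le\dots\le\mathrm{pv}_{(q)}$.
2. Find the largest $r$ with $\mathrm{pv}_{(r)}\le\alpha r/(q\sum_{k=1}^qk^{-1})$. Put $r=0$ if there is none.
3. Reject the hypotheses with the $r$ smallest values.

Steps 2 and 3 are the rule of Benjamini and Yekutieli (2001). The fast list costs $O(n\log^3n)$ operations per pair, because one sort per shape finds all occupied rectangles.

## 3. Theoretical Properties

We use two conditions.

C1. The number $p_x$ of strata is fixed, and every $F_i(\cdot\mid x)$ is continuous.

C2. (Planted clique conjecture.) Fix $\eta>0$ and let $k_v\le v^{1/2-\eta}$. Compare a uniformly random graph on $v$ vertices with one that also has a clique planted on $k_v$ random vertices. For every sequence of randomized circuits of size polynomial in $v$, the difference between the two acceptance probabilities tends to zero.

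Condition C1 involves no densities, moments or sparsity. Condition C2 is a standard unproved hypothesis (Brennan et al., 2018), and we use it only for lower bounds on polynomial-time procedures. Constants may depend on $p_x$ and $\alpha$.

**Theorem 1.** *Under C1, with either list, $\mathsf P(\mathrm{pv}_{ij}\le u)\le u$ for all $u\ge 0$ whenever $\mathrm H_{0,ij}$ holds. Algorithm 1 has $\mathrm{FDR}\le\alpha$ for all $n$ and $p$.*

**Theorem 2.** *Assume C1. There is a constant $C_0$ with the following property. Let $n\ge3$, $L\ge1$, $0<\gamma<1$ and $A_D(P_{ij})\ge a>0$. Then $\mathsf P(\mathrm{pv}_{ij}\le e^{-L})\ge1-\gamma$ in each of these cases.*

*(a) The full list is used, and $na\ge C_0\gamma^{-1}(D\Lambda^{1/2}+\Lambda)$ with $\Lambda=L+D\log n$.*

*(b) Either list is used, and $na\ge C_0\gamma^{-1}D(D\wedge a^{-1/2})(L+\log n)\log^4n$.*

Algorithm 1 rejects whenever $\mathrm{pv}_{ij}\le\alpha/q^2$. So Theorem 2 gives its power with $L=\log(q^2/\alpha)\asymp\log p$.

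For the lower bounds, let $\boldsymbol Y$ be independent of $X$ with uniform margins. Let $\mathsf P_0$ be the law under which all outcomes are independent. Let $\mathbb A(D,a)$ contain the laws under which one pair has a copula with density at most 2 and $A_D\ge a$, while the other outcomes are independent of this pair and of each other. Write $\mathcal R$ for the rejection set of a procedure.

**Theorem 3.** *Let $D\ge4$, $0<a\le1/8$, $0<\gamma<1$ and*

$$\Lambda=\log p+D\log\Big(1+\frac{\log p}{Da}\Big).$$

*Suppose $na\le c_\gamma(D\Lambda^{1/2}+\Lambda)$, where $c_\gamma>0$ depends only on $\gamma$. Then every procedure with $\mathrm{FDR}\le\alpha$ under $\mathsf P_0$ satisfies*

$$\inf_{\mathsf P\in\mathbb A(D,a)}\mathsf P(\mathcal R\ne\emptyset)\le\alpha+\gamma.$$

Here $\Lambda\ge c_0(D\wedge a^{-1})$, so Theorems 2 and 3 give the second row of the table in Section 1.

To state exact orders, let $n^*$ be the least sample size at which some procedure has $\mathrm{FDR}\le\alpha$ under C1 and rejects each pair with $A_D\ge a$ with probability at least $3/4$. Define $n_0$ in the same way for known tables. There the procedure is given, for each pair, a grid $G$ of size at most $D$ and its true conditional quantiles, and must have this power when $A_G\ge a$.

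**Corollary 1.** *Let $D\ge4$ and $0<a\le1/8$. Then*

$$n_0\asymp a^{-1}\{D(\log p)^{1/2}+\log p\}.$$

*If also $D\le a^{-1+\eta}$ for a fixed $\eta>0$, then*

$$n^*\asymp a^{-1}(D\Lambda_0^{1/2}+\Lambda_0),\qquad\Lambda_0=\log p+D\log(1/a).$$

In this range, the search costs only a constant factor exactly when $D\log(1/a)=O(\log p)$. In a regime like that of Xie and Li (2018), with $D\le(\log p)^{1/2}$ and $\log(1/a)\asymp\log p$, it multiplies the sample size by a factor of order $D$.

The full list is exponentially long. The next theorem shows that no polynomial-time procedure matches it. Such a procedure may be randomized, reads binary digits of the data, and stops in time polynomial in $n$ and $p$.

**Theorem 4.** *Assume C2. Let $n$, $p$, $D$ and $1/a$ be bounded by a fixed power of $K\to\infty$, where $K\le D\wedge a^{-1/2}$. Suppose $na\le DK^{1-\eta}$ for a fixed $\eta\in(0,1)$. Then every polynomial-time procedure with $\mathrm{FDR}\le\alpha$ under $\mathsf P_0$ satisfies*

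$$\limsup_{K\to\infty}\ \inf_{\mathsf P\in\mathbb A(D,a)}\mathsf P(\mathcal R\ne\emptyset)\le\alpha.$$

Theorem 4 covers all efficient tests, whether or not they use tables. The two lower bounds hide the signal in different ways. Theorem 3 puts a random checkerboard on a few thin rows. Theorem 4 puts it where a few thin rows cross a few thin columns, and these crossings behave like a clique.

Optimizing over $D$ gives the overall price of adaptation.

**Corollary 2.** *Under C1, consider rejecting, with probability at least $3/4$, each pair with $N(P_{ij})\le N$, subject to $\mathrm{FDR}\le\alpha$.*

*(a) The full list does this if $n\ge CN^{5/4}\log^5(np)$. For $N\ge64$, no procedure does it if $n\le c_0N^{5/4}$.*

*(b) The fast list does this if $n\ge CN^{4/3}\log^5(np)$. Under C2, no polynomial-time procedure does it if $n\le N^{4/3-\eta}$, where $\eta>0$ is fixed, $N\to\infty$ and $p$ is polynomial in $N$.*

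## 4. Comparison with Equally Spaced Levels

Define $N_{\rm eq}(P)=\inf_D D/A_{E_D}(P)$, where $E_D$ is the $D\times D$ grid with equally spaced levels. This is the benchmark for choosing $D$ perfectly without moving the levels.

**Proposition 1.** *Every copula has $N_{\rm eq}(P)\le49N(P)^2$. For each $w\in(0,1/2)$, some copula has $N(P)\le3/w$ and $N_{\rm eq}(P)\ge1/(4w^2)$.*

Tuning $D$ alone therefore has exponent 2, against $4/3$ for the fast list.

## 5. Extension to Quantile Regression with Continuous Covariates

Now let $X=(1,\tilde X')'$ with $\tilde X\in[0,1]^d$ and $d\ge1$ fixed. Fix $u_0\in(0,1/4]$. Define $A_D^*$ like $A_D$, using only grids whose cuts lie in $[u_0,1-u_0]$. Bins inside this range may be arbitrarily narrow.

C1\*. The density of $\tilde X$ lies between $1/C_1$ and $C_1$. Every $F_i(\cdot\mid x)$ has a density bounded by $C_1$. Its $\tau$th quantile is $x'\beta_i(\tau)$ for all $\tau\in(0,1)$.

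C2\*. The dimension $p$ is at most a fixed power of $n$. With probability tending to one, the fitted coefficients satisfy

$$\max_i\sup_{u_0\le\tau\le1-u_0}\|\hat\beta_i(\tau)-\beta_i(\tau)\|_2\le r_n=C_2(\log n/n)^{1/2}.$$

These resemble the first two conditions of Xie and Li (2018), made uniform in $\tau$. A useful bin may be much narrower than $r_n$, so the fitted quantiles would blur it. We therefore search over nearby hyperplanes as well. Wrong hyperplanes create spurious association, which we control by pairing subjects with similar covariates.

Put $m=\lfloor n/6\rfloor$ and divide $[0,1]^d$ into cubes of side $h=1/\lceil n^{1/(2d)}\rceil$. Pair each of the first $2m$ subjects with the first unused one of the remaining subjects in the same cube. Reject nothing if this fails.

A candidate of size $D$, with $2\le D\le1/h$, consists of an integer $0\le l\le n$ and, for each of the two outcomes,

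- at most $D-1$ increasing levels $\tau_s\in n^{-1}\mathbb Z\cap[u_0,1-u_0]$;
- vectors $b_s\in n^{-3}\mathbb Z^{d+1}$ within $2r_n$ of the fitted coefficients at $\tau_s$.

An outcome $Y$ falls in bin $1+\#\{s:Y>X'b_s\}$, where $X$ belongs to the same subject. Form the signed points and (2) as before, with $\lambda_c$ the area of the cell determined by the levels. Apply Algorithm 1 to

$$\mathrm{pv}_{ij}=1\wedge\min_{\mathcal C}\,n^{C_3D}\exp\{-(T_{\mathcal C}\vee0)^2/4\}.$$

**Theorem 5.** *Assume C1\* and C2\*, and let $C_3$ be large enough in terms of $C_1$, $C_2$ and $d$. Then $\mathrm{FDR}\le\alpha+o(1)$. A pair with $A^*_D(P_{ij})\ge a$ is rejected with probability at least $1-\gamma-o(1)$ in each of these cases.*

*(a) $D\le n^{1/(2d)}$ and $na\ge C\gamma^{-1}\{D^{3/2}(\log n)^{1/2}+D\log n\}$.*

*(b) $na\ge C\gamma^{-1}D^2\log n$. Here it suffices to search sizes at most 3, which takes polynomial time given the fitted coefficients.*

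The proofs of Theorems 3 and 4 use only cuts in $[1/4,3/4]$, so both theorems apply to $A_D^*$ in this model. Thus (a) has the optimal order for $4\le D\le n^{1/3}\wedge n^{1/(2d)}$. When $D\le a^{-1/2}$ and $D$ grows as a power of $n$, the exponent 2 in (b) is optimal for polynomial time under C2. In that range, searching $3\times3$ tables attains the best worst-case exponent available to an efficient method.

## 6. Discussion

Choosing quantile levels from the data has two distinct costs. For weak associations, not knowing the levels multiplies the sample size by about $D^{1/2}$. Requiring a fast search multiplies it by about $D^{1/2}$ again. Both costs come from dependence confined to narrow bins, and both are at most polylogarithmic when $a$ is of constant order.

The results have limits. They concern square tables and, like SQUAC, association that survives averaging over the covariates. A logarithmic gap remains when $D$ is near or above $1/a$. Sample splitting loses constant factors, and we have not studied numerical performance. With continuous covariates, Theorem 5 does not cover all $D$, and we do not know whether the exponents $5/4$ and $4/3$ persist.

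## Appendix A. Proofs of the Theorems

We need six lemmas, which are proved in Section S2.

**Lemma 1.** *The function $\psi$ is convex and subadditive, and $\psi(y,z)\le|y-z|$. Hence $A_G\le2$, $A_G$ is convex in $P$, and splitting cells does not decrease it. Rounding every level of a grid of size at most $D$ by at most $\varepsilon$ decreases $A_G$ by at most $24D\varepsilon$.*

**Lemma 2.** *With probability at least $1-1/m$, each of the $2M$ lattice bins has probability between $1/(2M)$ and $2/M$ in its stratum.*

For the next two lemmas, let $(W_k,\xi_k)$, $k\le2m$, be independent and identically distributed, with fair signs. Let $W_k$ have law $P$ given $\xi_k=1$, and law $P'$ given $\xi_k=-1$. Consider disjoint cells with $0<\lambda_c/4\le P'(c)\le4\lambda_c$, and define $T$ by (2). Put $s_c=P(c)+P'(c)$, $\psi_c=\psi\{P(c),P'(c)\}$ and

$$\mu=\sum_c\omega_c(1\wedge ms_c)\psi_c,\qquad B=\sum_c\omega_c^2(1\wedge m\lambda_c)^2,\qquad R=\frac{m\mu}{2^l}\wedge\frac{(m\mu)^2}{B}.$$

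**Lemma 3.** *For all $t\ge0$, $\mathsf P(T\le t)\le C(1+t^2)/R$.*

**Lemma 4.** *Suppose a set of at most $K_0$ cells has $\sum\psi_c\ge a>0$.*

*(i) If these are all the cells, then $R\ge c_0\{ma\wedge(ma)^2/K_0\}$ for some $l$ depending only on $ma/K_0$. One may take $l=0$ if $ma\ge2K_0$.*

*(ii) If there are $K_1$ cells in all, each with $\lambda_c=1/K_1$, and $l=0$, then $R\ge c_0(ma^2\wedge m^2a^3/K_0)$.*

For the lower bounds, divide $[1/4,3/4]^2$ into $b_1\times b_2$ equal *blocks*, and each block into $\ell_1\times\ell_2$ equal *tiles*. For a tile $e$, let $h_e$ be $1$ on two opposite quarters of $e$, $-1$ on the other two, and $0$ elsewhere. Take nonempty sets $S_1,S_2$ of block rows and columns, signs $\sigma_e$, and $0<\theta\le1$. Summing over the tiles in the blocks $S_1\times S_2$, put

$$f=1+\theta\sum_e\sigma_eh_e.\tag{A.1}$$

**Lemma 5.** *The function $f$ is a copula density bounded by 2. There is a grid, not depending on the signs, with cuts in $[1/4,3/4]$ and size at most $4(|S_1|\ell_1\vee|S_2|\ell_2)$, for which*

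$$A_G\ge\frac{\theta^2|S_1||S_2|}{8b_1b_2}.$$

**Lemma 6.** *Let $Q$ be the law of a homogeneous Poisson process on a block with $\ell^2$ tiles, with mean $\nu$ per tile. Let $Q_1$ be its law when the intensity is multiplied by $1+\theta\sum_e\sigma_eh_e$, with independent fair signs. Put $\mathcal L=dQ_1/dQ$. If an integer $r\ge2$ satisfies $r\theta\le1$ and $\ell\nu r^2\theta^2\le1$, then $\mathsf E_Q\{(\mathcal L-2)\vee0\}\le2^{2-r}$.*

*Proof of Theorem 1.* Under $\mathrm H_{0,ij}$, condition on the strata, the lattice, all $W_k$, and $\xi_1,\dots,\xi_m$. The remaining signs are independent and fair. Hoeffding's inequality gives $\mathsf P(T_{\mathcal C}\ge t)\le e^{-t^2/2}$ for $t>0$.

The fast list has at most $4M^2+J^2\le5M^2$ members. The full list adds at most $JM^{2D-2}\le M^{2D}$ candidates of size $D$. Hence

$$\sum_{\mathcal C}e^{-\mathrm{pen}(\mathcal C)}\le\frac12+\sum_{D\ge2}2^{-D}=1.$$

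A union bound over candidates and strata proves the first claim. By Theorem 1.3 of Benjamini and Yekutieli (2001), their rule has $\mathrm{FDR}\le\alpha$ for valid $p$-values with any joint law. □

*Proof of Theorem 2.* Either hypothesis implies $na\ge c_0C_0\gamma^{-1}D\log n$.

Choose a grid $G$ of size at most $D$ with $A_G(P_{ij})\ge a/2$. By convexity, some stratum, with probability $w$ and copula $P$, has $wA_G(P)\ge a/(2p_x)$. Put $a_1=a/(4p_xw)$. Then $A_G(P)\ge2a_1$ and $c_0a\le a_1\le1$, and $nw\ge c_0na$.

For large $C_0$, Chebyshev's inequality gives $n_x\ge nw/2$ with probability at least $1-\gamma/3$. On this event,

$$m\ge ma_1\ge c_0na.\tag{A.2}$$

In particular $m\ge100$, and the event of Lemma 2 fails with probability at most $\gamma/3$.

Condition on the strata and on a lattice in that event, and work on the scale of $(U_i,U_j)$. Lemmas 3 and 4 apply with $P'$ uniform. Rounding $G$ to the lattice loses at most $48D/M\le CD(\log n)/m\le a_1$. So some lattice grid $G'$ of size at most $D$ has $A_{G'}(P)\ge a_1$.

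By Lemma 3 and (3), it now suffices to find a candidate with

$$R\ge C\gamma^{-1}\{L+\mathrm{pen}(\mathcal C)\}.\tag{A.3}$$

(a) Apply Lemma 4(i) to $G'$ with $K_0=D^2$. By (A.2), $R\ge c_0\{na\wedge(na)^2/D^2\}\ge c_0C_0\Lambda/\gamma$. Since $\lambda_c\ge M^{-2}$ and $m\ge M$, the weights do not change once $l\ge J-1$. The statistic is therefore on the full list. Its penalty is at most $3D\log n$, so (A.3) holds.

(b) Every lattice interval is a disjoint union of dyadic intervals, with at most two of each length. Split the cells of $G'$ accordingly. By Lemma 1, one of the $J^2$ shapes has at most $4D^2$ rectangles with $\sum\psi_c\ge a_1/J^2$.

Suppose $D\le a^{-1/2}$. One of these rectangles has

$$m\psi_c\ge\frac{c_0na}{D^2\log^2n}\ge c_0C_0\gamma^{-1}(L+\log n).$$

Lemma 4(i), with $K_0=1$ and $l=0$, gives (A.3).

Suppose $D>a^{-1/2}$. Apply Lemma 4(ii) to the whole grid of that shape. With $y=na^{3/2}/(D\log^4n)\ge C_0\gamma^{-1}(L+\log n)$, we get

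$$R\ge c_0\Big(\frac{na^2}{\log^4n}\wedge\frac{n^2a^3}{D^2\log^6n}\Big)\ge c_0(y\wedge y^2).$$

This again gives (A.3). □

*Proof of Theorem 3.* Put $k=\lfloor D/4\rfloor$, $b=\lfloor1/(8a)\rfloor$ and $\theta^2=8ab$. In (A.1) take $b_1=kb$, $b_2=1$, $\ell_1=1$ and $\ell_2=k$. Split the block rows into $k$ groups of $b$. Form $S_1$ by choosing one row uniformly from each group, and take independent fair signs. By Lemma 5, every such $f$ has $A_D\ge a$.

Let $\mathcal L$ be the likelihood ratio of this mixture for $n$ observations of one pair. Let $f,f'$ be independent draws from the prior. A tile has area $1/(4bk^2)$, so each shared tile contributes $\pm z$ to $n\int(f-1)(f'-1)$, where $z=2na/k^2$. In each group, the two draws share $k$ tiles with probability $1/b$, and none otherwise. Therefore

$$\mathsf E_0\mathcal L^2=\mathsf E\Big(\int ff'\Big)^n\le\mathsf E\exp\Big\{n\int(f-1)(f'-1)\Big\}=\Big(1+\frac{\cosh^kz-1}{b}\Big)^k.$$

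Put $L'=\log(1+\gamma^2\lfloor p/2\rfloor)\ge(\gamma^2/2)\log p$. The last bound is at most $e^{L'}$ exactly when

$$k^2\log\cosh z\le\Lambda',\qquad\Lambda'=k\log\{1+b(e^{L'/k}-1)\}.\tag{A.4}$$

We have $\Lambda'\ge L'\vee k\log(1+bL'/k)$. Since $D/8\le k\le D/4$ and $b\ge1/(16a)$, this gives $\Lambda'\ge c_0\gamma^2\Lambda$. The left side of (A.4) is at most $2\{na\wedge(na)^2/k^2\}$. So (A.4) holds when $c_\gamma$ is small.

Now place the dependence on one of $\lfloor p/2\rfloor$ disjoint pairs, chosen uniformly. Their likelihood ratios are independent under $\mathsf P_0$. The average of these ratios thus has variance at most $(e^{L'}-1)/\lfloor p/2\rfloor=\gamma^2$. The mixture is therefore within $\gamma$ of $\mathsf P_0$ in total variation. Finally, under $\mathsf P_0$ the FDR equals $\mathsf P_0(\mathcal R\ne\emptyset)$. □

*Proof of Corollary 1.* For a known grid, form signed points from the true cell labels of all subjects and put $\lambda_c=|c|$. Use the $p$-value $\exp\{-(T\vee0)^2/2\}$. Lemmas 3 and 4(i) give the upper bound on $n_0$. For the lower bound, repeat the proof of Theorem 3 with $b=1$ and $\gamma=1/4$. The grid is then fixed, and $\Lambda'=L'$.

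If $D\le a^{-1+\eta}$, the quantity $\Lambda$ in Theorem 3 is at least $c_0\Lambda_0$. This gives the lower bound on $n^*$. For the upper bound, take $n=\lceil C'(D\Lambda_0^{1/2}+\Lambda_0)/a\rceil$ with $C'\ge1$. Then $n\le4C'a^{-3}\Lambda_0/D$, so $D\log n\le\{4+\log(4C')\}\Lambda_0$. Theorem 2(a) applies when $C'$ is large. □

*Proof of Theorem 4.* We turn a graph into a sample. Extra observations can be discarded, so we may take $n=\lfloor DK^{1-\eta}/a\rfloor\to\infty$. Put

$$k=\lfloor K^{1-\eta/2}\rfloor,\qquad b=\lceil k^{2+\eta/2}\rceil,\qquad\ell=\lfloor D/(8k)\rfloor,\qquad r=\lceil3\log_2b\rceil.$$

Choose a rational $\theta>0$ of bit length $O(\log K)$ with $32\le\theta^2k^2/(ab^2)\le64$. Use $b\times b$ blocks with $\ell\times\ell$ tiles each, and Poisson intensity $2n$. The mean count of a tile is $\nu=n/(2b^2\ell^2)$. Then

$$r\theta\le CK^{-\eta^2/4}\log K\to0,\qquad\ell\nu r^2\theta^2\le\frac{Cnar^2}{kD}\le CK^{-\eta/2}\log^2K\to0.$$

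For large $K$, Lemma 6 gives $\delta=\mathsf E_Q\{(\mathcal L-2)\vee0\}\le4b^{-3}$.

Given a graph on $2b$ vertices, take the $b\times b$ adjacency matrix between its two halves. Fill each block independently by rejection sampling from $Q$. Accept with probability $\phi=(\mathcal L\wedge2)/2$ if the corresponding entry is 1, and with probability $1-\phi$ if it is 0.

Call the output laws $Q_1'$ and $Q_0'$. Since $\mathsf E_Q\phi=(1-\delta)/2$,

$$Q=\frac{1-\delta}2Q_1'+\frac{1+\delta}2Q_0',\qquad Q_1\ge(1-\delta)Q_1'.$$

So, up to total variation $\delta$, a fair random entry produces $Q$ and an entry equal to 1 produces $Q_1$. The error over all blocks is at most $b^2\delta\to0$.

Outside $[1/4,3/4]^2$, add a Poisson process of intensity $2n$. With probability tending to one there are at least $n$ points. Take $n$ of them in random order as the sample of $(Y_1,Y_2)$. Add independent uniform outcomes and independent covariates.

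If the graph is uniformly random, the data are within $o(1)$ in total variation of a sample from $\mathsf P_0$.

Now suppose it has a planted clique of size $2k$. With probability tending to one, the clique meets the two halves in sets $S_1,S_2$ with sizes in $[k/2,2k]$. Given these sets, the point process is within $o(1)$ of a Poisson process of intensity $2nf$, with $f$ as in (A.1) and fair signs. By Lemma 5, each such $f$ has a grid of size at most $8k\ell\le D$ with association at least $\theta^2k^2/(32b^2)\ge a$. The data are thus within $o(1)$ of a mixture of samples from laws in $\mathbb A(D,a)$.

The reduction takes time polynomial in $b$. The ratio $\mathcal L$ is an explicit product over tiles, determined by the counts in their quarters. Each sampler can be stopped after $b$ attempts with exponentially small error. The counts, and the polynomially many digits that the procedure reads, can be generated from fair bits with total error $o(1)$.

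If the conclusion failed, the event $\mathcal R\ne\emptyset$ would distinguish the two graph laws along a subsequence. Since $2k\le(2b)^{1/2-\eta'}$ eventually for some $\eta'>0$, this contradicts C2. □

*Proof of Corollary 2.* Choose $D$ such that $a=A_D(P_{ij})$ satisfies $D/a\le2N$. The upper bounds follow from Theorem 2 and the inequalities

$$D^{1/2}\wedge a^{-1/2}\le(D/a)^{1/4},\qquad D\wedge a^{-1/2}\le(D/a)^{1/3}.$$

For the lower bound in (a), use Theorem 3 with $\gamma=1/4$, $D=\lfloor N^{1/2}\rfloor$ and $a=1/D$. For (b), use Theorem 4 with $D=K=\lfloor N^{1/3}\rfloor$ and $a=K^{-2}$. □

*Proof of Proposition 1.* Let $G$ have size $D\ge2$ and $A_G=a>0$, and put $D'=\lceil48D/a\rceil$. Rounding and then refining gives $A_{E_{D'}}\ge a/2$. Hence $N_{\rm eq}\le98D/a^2\le49(D/a)^2$.

For the example, take the density $1+g(u)g'(v)$. Here $g$ is $1$ on $[0,w)$, $-1$ on $[w,2w)$ and $0$ elsewhere, and $g'$ is $\pm1$ on the two halves of $[0,1]$. Then $A_3\ge w$. Let $g_s$ and $g_t'$ be the integrals over the bins of $E_D$. Then

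$$A_{E_D}\le\Big(D\sum_sg_s^2\Big)\Big(D\sum_tg_t'^2\Big)\le4Dw^2.\qquad\square$$

*Proof of Theorem 5.* Every cube has probability at least $c_0n^{-1/2}$. By Chernoff's bound, the pairing succeeds with probability tending to one. When it does, it agrees with the pairing obtained from an infinite supply of further subjects. In that version the $2m$ pairs are independent and identically distributed, and the two covariates $X,X^*$ of a pair are exchangeable. We work with that version.

On the event in C2\*, every candidate belongs to the nonrandom list defined by $\|b_s-\beta(\tau_s)\|_2\le3r_n$. That list has at most $n^{CD}$ members of size $D$.

Fix one member and a true null hypothesis. Put $u_s(x)=F_i(x'b_s\mid x)$, so that $|u_s(x)-\tau_s|\le Cr_n$. For $0<t<1$,

$$\{x:u_s(x)\ge t\}=\{x:x'(b_s-\beta_i(t))\ge0\}.$$

A hyperplane meets cubes of total probability at most $Ch$. So this set contains exactly one of $X,X^*$ with probability at most $Ch$. Integrating over $|t-\tau_s|\le Cr_n$ gives

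$$\mathsf E|u_s(X)-u_s(X^*)|\le Cr_nh.$$

Let $\pi(x)$ and $\pi'(x)$ be the vectors of conditional bin probabilities of the two outcomes. Coupling through a common uniform variable gives

$$\|\pi(x)-\pi(x^*)\|_1\le2\sum_s|u_s(x)-u_s(x^*)|\le CDr_n,$$

and likewise for $\pi'$. By conditional independence and exchangeability, the tables $P$ and $P'$ for the two signs satisfy

$$P(s,t)-P'(s,t)=\tfrac12\mathsf E\big[\{\pi_s(X)-\pi_s(X^*)\}\{\pi_t'(X)-\pi'_t(X^*)\}\big].$$

Since $Dh\le1$, it follows that

$$\sum_c\psi_c\le\|P-P'\|_1\le CD^2r_n^2h\le CD(\log n)/n.$$

Compare the law of one cell label and its sign with the law in which the sign is fair and independent of the label. The likelihood ratio has second moment $1+\frac12\sum_c\psi_c$. Conditionally on the first $m$ pairs, the Cauchy–Schwarz and Hoeffding inequalities give, for $t>0$,

$$\mathsf P(T_{\mathcal C}\ge t)\le\Big(1+\frac12\sum_c\psi_c\Big)^{m/2}e^{-t^2/4}\le n^{CD}e^{-t^2/4}.$$

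For large $C_3$, a union bound shows that the nonrandom list yields a valid $p$-value. The actual $p$-values are therefore valid if we reset them to 1 whenever the pairing or the event in C2\* fails. This proves $\mathrm{FDR}\le\alpha+o(1)$.

For (a), take an allowed grid with $A_G\ge a/2$ and round its levels to $n^{-1}\mathbb Z\cap[u_0,1-u_0]$. By Lemma 1, the rounded grid has association at least $a/4$. With the true hyperplanes $\beta(\tau_s)$, the table $P$ is that of $P_{ij}$, and $P'(c)=\lambda_c$. Lemmas 3 and 4(i) give the claimed power for this statistic.

Now replace each true coefficient vector by a nearest point of $n^{-3}\mathbb Z^{d+1}$. On the event in C2\*, the result is a candidate. By the density bound, the replacement changes a bin label in the sample with probability $O(D/n^2)$. The weights do not change for $l\ge n$. This proves (a).

Every cell of a grid is also a cell of a grid of size at most 3. So $A_3^*\ge A_D^*/D^2$, and (b) follows from (a) with $D=3$. There are only $n^{O(1)}$ such candidates. □

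# Supplementary Materials

## S1. Relation to Other Work

The closest results concern goodness of fit against histograms with unknown bins (Diakonikolas et al., 2015, 2019). They measure separation in total variation, where unknown bins cost at most logarithmic factors. The power of a chi-square test is governed by a quadratic distance. For that distance we find a polynomial cost and a computational gap. The dyadic decomposition in Theorem 2(b) follows the idea of the second of these papers.

For known cells and a fixed level, the rate $D/a$ is known (Paninski, 2008; Daskalakis et al., 2018). Comparing sample sizes with those of an oracle, as in Corollary 2, follows Acharya et al. (2011).

Learning a score on one part of the data and testing it on another is the principle of classifier tests and cross U-statistics (Kim et al., 2021; Kim and Ramdas, 2024). We add the capped weights, which allow empty cells and unbounded copulas, and the search over grids. The pairing in Section 5 is a form of local permutation (Kim et al., 2022; Chen et al., 2026).

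Theorem 3 combines the random signs of Paninski (2008) with sparse mixtures of the kind used by Baraud (2002) and Butucea and Ingster (2013). Theorem 4 adapts reductions for submatrix and community detection (Ma and Wu, 2015; Hajek et al., 2015), in particular the rejection kernels of Brennan et al. (2018, 2019). Choi et al. (2026) give recent related gaps in Gaussian graph models.

## S2. Proofs of the Lemmas

*Proof of Lemma 1.* The function $\psi$ is the square of a linear form divided by a positive linear form, so it is convex. It is also positively homogeneous, hence subadditive. The bound $\psi\le|y-z|$ is immediate.

The partial derivatives of $\psi$ are $\pm2\rho-\rho^2$, where $\rho=(y-z)/(y+z)$. They are at most 3 in absolute value. Under any copula, the points that change cell in the rounding have probability at most $2D\varepsilon$. So each of the two tables changes by at most $4D\varepsilon$ in $\ell_1$ norm. □

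*Proof of Lemma 2.* The case $M=1$ is trivial. Otherwise put $y=m/M\ge20\log m$. The probability of a bin has law $\mathrm{Beta}(r,m+1-r)$ with $|r-y|\le2$, so $0.9y\le r\le1.1y$.

It exceeds $2/M$ with probability $\mathsf P\{\mathrm{Bin}(m,2/M)<r\}$. It is below $1/(2M)$ with probability $\mathsf P[\mathrm{Bin}\{m,1/(2M)\}\ge r]$. By Chernoff's bound, each is at most $e^{-y/10}\le m^{-2}$. There are $4M\le m$ such events. □

*Proof of Lemma 3.* Assume $\mu>0$ and put $d_c=P(c)-P'(c)$. The number $n_c$ of the first $m$ points in $c$ is $\mathrm{Bin}(m,s_c/2)$. Let $\kappa_c=\mathsf P(n_c>0)$ and $\zeta_c=\mathsf E\{I(n_c>0)/n_c\}$. From $1-\kappa_c\le e^{-ms_c/2}$ and $\mathsf E(n_c+1)^{-1}\le2/(ms_c)$, we obtain

$$\frac{1\wedge ms_c}4\le\kappa_c\le1\wedge ms_c,\qquad\zeta_c\le\kappa_c\wedge\frac4{ms_c},\qquad\zeta_c+\kappa_c(1-\kappa_c)\le\frac{18\kappa_c}{ms_c}.$$

For the last inequality, treat $ms_c\le1$ and $ms_c>1$ separately.

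Given the cells of the first $m$ points, the $\bar\xi_c$ are independent. They have means $I(n_c>0)d_c/s_c$ and variances at most $I(n_c>0)/n_c$. So $\Delta=\int g\,d(P-P')$ has mean

$$\bar\mu=\sum_c\omega_c\kappa_c\psi_c\ge\mu/4.$$

The indicators $I(n_c>0)$ are negatively correlated, and their coefficients $\omega_c\psi_c$ in the conditional mean are nonnegative. Hence

$$\mathsf{Var}(\Delta)\le\sum_c\omega_c^2d_c^2\{\zeta_c+\kappa_c(1-\kappa_c)\}\le18\cdot2^l\bar\mu/m.$$

Next,

$$v=\mathsf E\int g^2\,d(P+P')\le\sum_c\omega_c^2(\kappa_c\psi_c+s_c\zeta_c).$$

If $s_c>16\lambda_c$, then $d_c>s_c/2$, so $s_c\zeta_c\le4\kappa_c\psi_c$. Otherwise $s_c\zeta_c\le ms_c^2\wedge4/m\le256(1\wedge m\lambda_c)^2/m$. Therefore $v\le5\cdot2^l\bar\mu+256B/m$, and $v/(m\bar\mu^2)\le C/R$.

Write $T=Z/V^{1/2}$, where $Z$ is the numerator in (2). Given the first $m$ signed points, $Z$ has mean $m\Delta/2$. Moreover $\mathsf E(Z-m\Delta/2)^2\le\mathsf EV=mv/2$. Chebyshev's inequality gives

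$$\mathsf P(\Delta<\bar\mu/2)+\mathsf P(Z<m\Delta/2-m\bar\mu/8)\le C/R.$$

Outside these events, $Z\ge m\bar\mu/8$, and $T\le t$ forces $t^2V\ge(m\bar\mu/8)^2$. By Markov's inequality this has probability at most $32t^2v/(m\bar\mu^2)\le Ct^2/R$. □

*Proof of Lemma 4.* We use $\psi_c\le s_c$, $s_c\ge\lambda_c/4$ and $a\le2$.

(i) Let $l\ge0$ be the least integer with $2^l\ge2K_0/(ma)$. The cells with $ms_c<2^{-l}$ contribute at most $a/2$ to $\sum\psi_c$. Every other cell has $\omega_c(1\wedge ms_c)\ge1/4$. Hence $\mu\ge a/8$. The claim follows because $B\le K_0$ and $2^l\le1\vee4K_0/(ma)$.

(ii) Here $\omega_c=1$ and $B=K_1\wedge m^2/K_1$. Among the given cells, those with $s_c<a/(2K_0)$ contribute at most $a/2$. Thus

$$\mu\ge c_0a(1\wedge my),\qquad y=\frac a{K_0}\vee\frac1{K_1}.$$

It follows that $m\mu\ge c_0\{ma\wedge(ma)^2/K_0\}$, which is at least a constant times the claimed bound.

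If $my\ge1$, then $B\le m$ gives $(m\mu)^2/B\ge c_0ma^2$. If $my<1$, then $B\le m^2/K_1$ and $y^2\ge a/(K_0K_1)$ give $(m\mu)^2/B\ge c_0m^2a^3/K_0$. □

*Proof of Lemma 5.* Each $h_e$ integrates to zero along each coordinate, so $f$ has uniform margins. Cut along the edges and midlines of the tiles in the chosen block rows and columns. This gives at most $|S_1|(2\ell_1+1)+1\le4|S_1|\ell_1$ rows, and similarly for columns.

The density is constant on each cell. It equals $1+\theta$ and $1-\theta$ on equal halves of a set of area $|S_1||S_2|/(4b_1b_2)$. Finally, $\frac12\{\psi(1+\theta,1)+\psi(1-\theta,1)\}\ge\theta^2/2$. □

*Proof of Lemma 6.* Since $\int h_e=0$,

$$\mathcal L=\prod_e\mathsf E_\sigma\prod_{z\in e}\{1+\theta\sigma h_e(z)\},$$

where $z$ ranges over the points of the process. Let $\sigma_1,\dots,\sigma_r$ be independent fair signs. The generating functional of the Poisson process gives $\mathsf E_Q\mathcal L^r=(\mathsf Ee^{\nu\Xi})^{\ell^2}$, where

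$$\Xi=\frac12\prod_{s=1}^r(1+\theta\sigma_s)+\frac12\prod_{s=1}^r(1-\theta\sigma_s)-1.$$

Expanding the products shows that $\mathsf E\Xi=0$ and $|\Xi|\le\cosh(r\theta)-1\le r^2\theta^2$. By Hoeffding's lemma,

$$\mathsf E_Q\mathcal L^r\le\exp(\ell^2\nu^2r^4\theta^4/2)\le2.$$

The result follows from $(\mathcal L-2)\vee0\le2^{1-r}\mathcal L^r$. □
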